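# The price of orthogonality for free-knot spline principal components

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how many knots are consumed by the requirement that free-knot spline principal components be exactly orthogonal. We consider a fixed number of components on an equispaced grid, approximated by splines of order $r$ with a fixed number $p\ge 2r+1$ of knots. Orthogonality increases the approximation error by at most a constant factor, uniformly over grids and components, if and only if $r+1$ spare knots are provided for each pair of components. Either member of a pair may supply them.

In a Gaussian model with distinct eigenvalues, the sequential estimator of Gervini (2006) needs spare knots even when the components are exactly splines. On a fixed, sufficiently fine grid, it is consistent for all such components if and only if the $k$th has at least $k-1$ spare knots. The consistency theorem stated for it is therefore false. We also find the exact order of the worst-case risk of a component whose predecessors have enough knots. A joint estimator attains the parametric rate for spline components with no spare knots.

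*Key words and phrases:* Functional data analysis; Karhunen–Loève decomposition; Knot selection; Tournament; Variance components.

## 1 Introduction

The main modes of variation in a sample of curves often live on different scales. One may be a shift of the overall level, and another a sharp peak confined to a few days of the year. Gervini (2006) adapted to this by fitting each principal component with a spline that has its own free knots. As in Rice and Silverman (1991), the components are extracted in turn, each one exactly orthogonal to those already found.

These two requirements compete. A spline with a given number of knots has few parameters, and some of them must be spent on orthogonality instead of shape. It is natural to ask how many. Gram–Schmidt orthogonalisation of splines with $p$ knots gives the $k$th function up to $(k-1)p$ additional knots. At the other extreme, Theorem 2 of Gervini (2006) asserts that the estimators are consistent whenever the true components belong to the fitted families, so that no additional knots would be needed.

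In this article we determine the worst-case price, for splines of order $r$ on an equispaced grid and $p\ge 2r+1$. To preserve the order of the approximation error uniformly over grids, any method must provide $r+1$ spare knots per pair of components, and this is enough. The smallest sufficient allocations are $r+1$ times the score sequences of round-robin tournaments.

The sequential estimator pays even when there is no approximation error, because each component must be orthogonal to the sampling errors of its predecessors. In a Gaussian model, it needs $k-1$ spare knots for the $k$th component to be consistent for all spline components on a fixed fine grid. It needs $(r+1)(k-1)$ to converge at the parametric rate uniformly over grids. Section 5 gives a model in which it estimates the second component by a function exactly orthogonal to the truth, for every sample size.

The closest earlier work concerns sparse components. Chen and Lei (2015) observed that a true eigenvector may violate the estimated orthogonality constraints, and proved consistency of a penalised estimator by constructing a feasible vector nearby. Our upper bounds follow that plan, but the repair must now be made with a prescribed number of knots. Mackey (2008) studied deflation methods. Cory-Wright and Pauphilet (2022) optimise sparse orthogonal components jointly, and Cheng and Hu (2026) note that later components depend on how earlier ties are broken. Liu, Nassar and Podgórski (2019) orthonormalise B-splines with fixed knots economically. We know of no earlier determination of the number of free knots that orthogonality requires.

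The model and the estimators are described in Section 2. Section 3 treats approximation and Section 4 treats estimation. An example is worked out in Section 5, and all proofs are in the Appendix.

## 2 Free-knot spline components

### 2.1 The model

We identify functions on $[0,1]$ with their values at $t_j=(j-\frac12)/m$, $j=1,\dots,m$. Let
$$\langle f,g\rangle=\frac1m\sum_{j=1}^m f(t_j)g(t_j),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_\infty=\max_j|f(t_j)|,$$
and let $\mathbf 1$ be the constant function. Fix $r\ge2$. "Polynomial" will always mean a polynomial of degree less than $r$.

Let $\mathcal S_p$ be the closure in $\mathbb R^m$ of the splines of order $r$ with at most $p$ simple knots in $(0,1)$. Taking the closure admits multiple knots and ensures that the optima below exist. We have $\mathcal S_p+\mathcal S_{p'}\subset\mathcal S_{p+p'}$. Each member of $\mathcal S_p$ is a polynomial on each of at most $p+1$ runs of consecutive grid points.

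A *system* is an orthonormal family $\Phi=(\phi_1,\dots,\phi_q)$, with $q\ge2$. The data are
$$x_i=\mu+\sum_{k=1}^q Z_{ik}\phi_k+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where all $Z_{ik}\sim\mathcal N(0,\lambda_k)$ and $\varepsilon_i(t_j)\sim\mathcal N(0,\sigma^2)$ are independent, $\lambda_1>\dots>\lambda_q>0$ and $\sigma\ge0$.

Throughout, $p\ge2r+1$. The $k$th component is fitted with up to $p+s_k$ knots, and we call $s_k\ge0$ its number of *spare knots*. Let $\mathcal O$ be the set of systems $(f_1,\dots,f_q)$ with $f_k\in\mathcal S_{p+s_k}$ for all $k$.

### 2.2 Estimation of the components

Let $\hat\mu$ satisfy $\|\hat\mu-\bar x\|\le\|\mu-\bar x\|$. This covers the sample mean, and also the least squares free-knot mean when $\mu$ belongs to the fitted family. Define
$$Vf=\frac1n\sum_{i=1}^n\langle x_i-\hat\mu,f\rangle(x_i-\hat\mu),\qquad Q(f)=\langle f,Vf\rangle .$$

Given $\hat\phi_1,\dots,\hat\phi_{k-1}$, let $\mathcal C_k$ consist of the members of $\mathcal S_{p+s_k}$ orthogonal to all of them. The *sequential estimator* is a unit vector $\hat\phi_k\in\mathcal C_k$ such that
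$$Q(\hat\phi_k)\ge\max\{Q(f):f\in\mathcal C_k,\ \|f\|=1\}-c_0\operatorname{tr}(V)/n, \tag{2}$$
for a fixed $c_0\ge0$. Gervini's estimator corresponds to $c_0=0$.

The tolerance in (2) also covers selection of the number of knots $d\le p+s_k$ by generalised cross-validation. That criterion divides the unexplained variance, which lies in $[0,\operatorname{tr}V]$, by $\{1-(2d+r)/n\}^2$. Since $(1-x)^{-2}\le1+6x$ on $[0,\frac12]$, the selected fit satisfies (2) with $c_0=6\max_k\{2(p+s_k)+r\}$ whenever $n\ge c_0/3$.

The *joint estimator* maximises $\sum_k(q+1-k)Q(f_k)$ over $\mathcal O$.

For either estimator we choose signs so that $\langle\hat\phi_k,\phi_k\rangle\ge0$, and write $\theta_k=\|\hat\phi_k-\phi_k\|$. If $\mathcal C_k=\{0\}$, the sequential procedure stops, and we set $\theta_j=\sqrt2$ for $j\ge k$.

The positive constants $c,C,h_0,m_0,n_0$ depend only on $r,p,q$, the $s_k$, the $\lambda_k$, $\sigma$ and $c_0$. A constant $C_m$ may also depend on $m$.

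## 3 Approximation by orthonormal splines

We compare the approximation errors without and with the orthogonality constraint,
$$a(\Phi)=\max_k\operatorname{dist}(\phi_k,\mathcal S_p),\qquad a^\perp(\Phi)=\min_{(f_k)\in\mathcal O}\max_k\|f_k-\phi_k\| .$$
For an integer $\ell\ge1$, consider the condition
$$\sum_{k\in I}\lfloor s_k/\ell\rfloor\ge\binom{|I|}2\quad\text{for every }I\subset\{1,\dots,q\}. \tag{$T_\ell$}$$
It holds exactly when every pair of components can be assigned to one of its two members, at a charge of $\ell$ knots, without exceeding any $s_k$. This is the classical condition for tournament scores (Landau, 1953; Hakimi, 1965).

**Theorem 1** *Let $p\ge2r+1$.*

1. *If $(T_{r+1})$ holds, then $a^\perp(\Phi)\le Ca(\Phi)$ for every grid size $m$ and every system $\Phi$. If it fails, there are grids and systems with $a(\Phi)>0$ arbitrarily small and $a^\perp(\Phi)\ge c\,a(\Phi)^{1/2}$.*
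2. *If $(T_1)$ holds, then $a^\perp(\Phi)\le C_m a(\Phi)$ for every $\Phi$. If it fails, then on every grid with $m\ge m_0$ there are systems with $a(\Phi)>0$ arbitrarily small and $a^\perp(\Phi)\ge c\,a(\Phi)^{1/2}$.*

The uniform price is therefore $(r+1)\binom q2$ knots in total, whatever the value of $p\ge 2r+1$. If all components are to receive the same number of spare knots, each needs $(r+1)\lfloor q/2\rfloor$. For four cubic components, the minimal allocations are the permutations of
$$(0,5,10,15),\quad(5,5,5,15),\quad(0,10,10,10),\quad(5,5,10,10).$$

The obstruction is easy to describe. Take two narrow, separated peaks and add a small constant $\eta$ to each. Their inner product is $\eta^2$. To cancel it by a change of order $\eta^2$, one of the two splines must acquire a small copy of the other's peak. This takes $r+1$ knots, as many as a B-spline has.

## 4 Asymptotics

Every estimator with values in $\mathcal O$ has $\max_k\theta_k\ge a^\perp(\Phi)$. The joint estimator attains this bound, up to a constant and the sampling error.

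**Theorem 2** *Under model (1), for every $m$, $n$ and $\Phi$:*

1. *The joint estimator satisfies $\mathrm E\max_k\theta_k^2\le C\{a^\perp(\Phi)^2+n^{-1}\}$.*
2. *If $s_k\ge(r+1)(k-1)$ for all $k$, the sequential estimator satisfies $\mathrm E\max_k\theta_k^2\le C\{a(\Phi)^2+n^{-1}\}$.*

Together with Theorem 1, this shows that an estimator with values in $\mathcal O$ and risk uniformly of order $a(\Phi)^2+n^{-1}$ exists if and only if $(T_{r+1})$ holds. The allocation in part 2 is one of the minimal ones.

Now suppose that every $\phi_k$ belongs to $\mathcal S_p$. Then $a^\perp(\Phi)=0$, and the joint estimator needs no spare knots. The sequential estimator behaves differently.

**Theorem 3** *Assume model (1), with $p\ge2r+1$ and a fixed $m\ge m_0$. For the sequential estimator the following are equivalent:*

1. *$s_k\ge k-1$ for all $k$.*
2. *For every system in $\mathcal S_p$, $\mathrm E\max_k\theta_k^2=O(n^{-1})$.*
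3. *For every system in $\mathcal S_p$, $\max_k\theta_k\to0$ in probability.*

Taking all $s_k=0$ contradicts Theorem 2 of Gervini (2006). The proof given there treats the constrained maximiser as an unconstrained maximiser of the Lagrangian. It thereby compares the estimator with the true component, which need not be close to any feasible spline. The conclusion can be recovered under a rank condition, which is the case $d_k=0$ of the next result.

**Proposition 1** *Assume model (1). Fix $m$ and a system of splines with at most $p$ simple knots each. Let $d_k$ be the dimension of the space of linear combinations of $\phi_1,\dots,\phi_{k-1}$ that are orthogonal to every spline with the knots of $\phi_k$. If $s_k\ge d_k$ for all $k$, the sequential estimator satisfies $\mathrm E\max_k\theta_k^2=O(n^{-1})$.*

Consistency on a fixed grid says little about sharp peaks, for which the constants can be very large. To measure this, let $\mathcal M(h)$ be the class of systems in $\mathcal S_p$ with $\|\phi_k\|_\infty^2\le1/h$ for all $k$. Informally, $h$ is the width of the narrowest peak allowed. The class $\mathcal M(1/m)$ contains all systems in $\mathcal S_p$. Define
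$$A_\ell(h)=\begin{cases}\infty,&\ell=0,\\ h^{-(r-\ell+1/2)},&1\le\ell\le r,\\ 1,&\ell>r.\end{cases}$$

**Theorem 4** *Assume model (1), with $p\ge2r+1$. Let $2\le k\le q$, suppose that $s_j\ge(r+1)(j-1)$ for $j<k$, and put $\ell=\lfloor s_k/(k-1)\rfloor$. For $n\ge n_0$ and $1/m\le h\le h_0$, the sequential estimator satisfies*
$$c\min\Big\{1,\frac{A_\ell(h)^2}{n}\Big\}\le\sup_{\Phi\in\mathcal M(h)}\mathrm E\,\theta_k^2\le C\min\Big\{1,\frac{A_\ell(h)^2}{n}\Big\}.$$

For cubic splines the worst-case risk has the following orders, truncated at one.

| Spare knots per earlier component | 0 | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|---|
| Risk | $1$ | $h^{-7}/n$ | $h^{-5}/n$ | $h^{-3}/n$ | $h^{-1}/n$ | $1/n$ |

Applying Theorem 4 to the first deficient index shows that the rate $1/n$ holds for all components, uniformly over grids and systems in $\mathcal S_p$, exactly when $s_k\ge(r+1)(k-1)$ for all $k$.

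These are worst-case results, driven by localised components, and they concern global optimisers. We have not tracked the dependence of the constants on $p$ and $q$. Nor have we determined the exact risk of a component whose predecessors are themselves short of knots.

## 5 Example: A peak and a level shift

Let $q=2$, $\mu=0$, $\sigma=0$ and $\hat\mu=\bar x$. Let $\phi_1=\psi$ be a unit spline with $p$ knots that is orthogonal to all polynomials; one is constructed in Lemma 3. Let $\phi_2=\mathbf 1$. Fit each component by exact sequential maximisation with its true number of knots: $p$ for the first and none for the second.

All the curves lie in the span of $\psi$ and $\mathbf 1$, whose members are splines with the knots of $\psi$. Hence $\hat\phi_1$ is the leading eigenvector of $V$, of the form $\alpha\psi+\beta\mathbf 1$. For $n\ge2$ the sample covariance of the two scores is non-zero almost surely, so $\beta\ne0$. The polynomial $\hat\phi_2$ must satisfy
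$$0=\langle\hat\phi_1,\hat\phi_2\rangle=\beta\langle\mathbf 1,\hat\phi_2\rangle .$$
Thus $\hat\phi_2$ is orthogonal to $\phi_2$ with probability one, for every $n\ge2$.

The first component is estimated consistently, but its vanishing error excludes the level shift from the second. No knots coalesce here, so imposing a minimum spacing between knots does not help.

## A Appendix: Proofs

### A.1 Three lemmas

**Lemma 1** *Let $1\le\ell\le r+1$ and $1/m\le h\le1$. Let $g$ be a unit vector that is a polynomial on each of at most $P$ runs. If $\ell\le r$, suppose also that $\|g\|_\infty^2\le P/h$. Then $\langle g,b\rangle\ge c_P/A_\ell(h)$ for some unit $b\in\mathcal S_\ell$, where $c_P>0$ depends only on $P$ and $r$.*

**Proof:** Some run, with $L$ points say, carries at least $1/P$ of $\|g\|^2$. The maximum $M$ of $|g|$ on it satisfies $M^2L/m\ge1/P$.

If $L>2r^2$, Markov's inequality shows that, on the convex hull of the run, the polynomial is bounded by $2M$ and its derivative by $4r^2Mm/(L-1)$. Hence there is a sub-run of at least $cL$ points on which $g$ has constant sign and $|g|\ge M/2$. If $L\le2r^2$, a single point serves the same purpose.

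Let $J$ be the union of the cells of length $1/m$ centred at the points of the sub-run, and let $w$ be its length. Then $M^2w\ge c_P$. When $\ell\le r$, this gives $w\ge c_Ph$.

Put $\nu=r$ if $\ell=r+1$, and $\nu=r+1-\ell$ otherwise. Let $B$ be the B-spline of order $\nu$ with equispaced knots $\tau_0,\dots,\tau_\nu$ spanning $J$, scaled to have maximum one. Then
$$|\langle g,B\rangle|\ge cMw\ge c_P\sqrt w,\qquad\|B\|\le\sqrt w .$$
This settles the case $\ell=r+1$.

Otherwise, write $B(t)=w^{1-\nu}\sum_i c_i(t-\tau_i)_+^{\nu-1}$, with coefficients depending only on $\nu$. One of these truncated powers has inner product with $g$ at least $c_Pw^{\nu-1/2}$ in absolute value. Its norm is at most one. It belongs to $\mathcal S_\ell$, since it is a multiple of a limit of divided differences of $(t-\tau)_+^{r-1}$ at $\ell$ values of $\tau$. ■

**Lemma 2** *Let $W$ be a $d$-dimensional subspace with orthogonal projection $P_W$. Suppose that every unit vector of $W$ has inner product at least $1/A$ with some unit vector of $\mathcal S_\ell$. Then every $g\in W$ equals $P_Wy$, where $y=\sum_{i=1}^d c_ib_i$, the $b_i$ are unit vectors of $\mathcal S_\ell$, and $\sum_i|c_i|\le A\|g\|$. In particular, $y\in\mathcal S_{\ell d}$ and $\|y\|\le A\|g\|$.*

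**Proof:** The convex hull of the projections of the unit vectors of $\mathcal S_\ell$ is compact. By separation, it contains the ball of radius $1/A$ in $W$. So $g$ is a boundary point of the hull multiplied by a factor in $[0,A\|g\|]$. That point lies in a supporting hyperplane of dimension $d-1$. By Carathéodory's theorem, it is a convex combination of $d$ of the projections. ■

Suppose that $W$ is spanned by at most $q$ members of $\mathcal S_{p+\max_k s_k}$. By Lemma 1, Lemma 2 then applies with
$$(\ell,A)=(r+1,C)\qquad\text{and with}\qquad(\ell,A)=(1,C_m). \tag{3}$$
For the second case take $h=1/m$, since every unit vector has $\|g\|_\infty^2\le m$.

**Lemma 3** *There are constants $h_0,\kappa>0$ with the following property. For $1/m\le h\le h_0$, there are orthonormal $\psi_1,\dots,\psi_q,\chi\in\mathcal S_p$, each with squared maximum at most $1/h$, such that:*

1. *Each $\psi_j$ is orthogonal to all polynomials, and $\langle\chi,\mathbf 1\rangle\ge c$.*
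2. *Let $g$ be one of these functions and $0\le\ell\le r$. Let $f\in\mathcal S_{p+s}$ satisfy $\|f-g\|<\kappa$. Among the indices $j$ with $\psi_j\ne g$, all but at most $\lfloor s/(\ell+1)\rfloor$ satisfy*
$$|\langle f,\psi_j\rangle|\le C\|f-g\|/A_\ell(h). \tag{4}$$

**Proof:** Divide $(0,\frac12)$ into $q$ equal open windows $J_j$. Let
$$\Psi(u)=\sum_{i=0}^{p-1}(-1)^i\binom{p-1}{i}(u-i)_+^{r-1}.$$
This is a difference of order $p-1-r\ge r$ of a multiple of a B-spline, and it vanishes outside $[0,p-1]$.

Put $w=\lceil N_0hm\rceil/m$, where $N_0$ is a large constant, so that $N_0h\le w\le(N_0+1)h$. Let $z_j$ be a multiple of $1/m$ nearest to the centre of $J_j$. Let $\psi_j$ be $\Psi\{(t-z_j)/w\}$, normalised to unit length. For small $h_0$, the interval $[z_j-w,z_j+pw]$ lies in the middle third of $J_j$.

Since $w$ is a multiple of the grid spacing, summation by parts shows that $\psi_j$ is orthogonal to polynomials. Convergence of Riemann sums gives $\|\psi_j\|_\infty^2\le C/w$, with $C$ independent of $N_0$. This is at most $1/h$ for large $N_0$.

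Let $\chi$ be the normalisation of $1+\sum_{i=1}^p(t-y_i)_+^{r-1}$, for fixed distinct $y_i\in(\frac12,1)$. It is bounded, and it is constant on the windows. Orthonormality and part 1 follow.

For part 2 we may assume that $f$ has at most $p+s$ simple knots. The general case follows by taking limits along a subsequence with a fixed set of exceptional indices.

Surround the $p$ knots of $g$ by disjoint intervals. These have length $w$ if $g$ is one of the $\psi_j$, and are fixed subintervals of $(\frac12,1)$ if $g=\chi$. On each, $g$ is at distance at least some constant $\kappa>0$ from the polynomials. This again follows from Riemann sums, after rescaling, for large $N_0$ and small $h_0$. So $f$ has a knot in each interval, and at most $s$ knots elsewhere. Consequently, at most $\lfloor s/(\ell+1)\rfloor$ of the windows with $\psi_j\ne g$ contain more than $\ell$ of its knots.

Take any of the remaining windows $J_j$. There $v=f-g$ is a spline with at most $\ell$ knots, and $\langle f,\psi_j\rangle=\langle v,\psi_j\rangle$. If $\ell=0$, this inner product is zero.

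Suppose $\ell\ge1$. Each outer third of $J_j$ contains a knot-free interval of length at least $c$. The polynomials $\pi_-$ and $\pi_+$ representing $v$ on these two intervals have coefficients bounded by $C\|v\|$. Let $\tau_1,\dots,\tau_d$, $d\le\ell$, be the knots between them. In that range,
$$v(t)=\pi_-(t)+\Lambda\{(t-\cdot)_+^{r-1}\},$$
where $\Lambda$ is a linear combination of evaluations at the $\tau_i$.

Because $\Lambda\{(t-\cdot)^{r-1}\}=\pi_+(t)-\pi_-(t)$, the values of $\Lambda$ on monomials of degree less than $r$ are bounded by $C\|v\|$. Newton's interpolation formula therefore gives
$$\Lambda=\sum_{i=1}^d a_i[\tau_1,\dots,\tau_i],\qquad|a_i|\le C\|v\|,$$
where the brackets denote divided differences.

Differentiating $r-\ell$ times in $t$ leaves divided differences of order at most $\ell-1$ of $(t-\cdot)_+^{\ell-1}$, and these are bounded. So $|v^{(r-\ell)}|\le C\|v\|$ almost everywhere on the middle third. On the support of $\psi_j$, the function $v$ is thus within $Ch^{r-\ell}\|v\|$ of a polynomial. Since $m^{-1}\sum_i|\psi_j(t_i)|\le Ch^{1/2}$, we obtain (4). ■

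### A.2 Approximation

**Proof of Theorem 1:** Let $\ell=r+1$ for part 1 and $\ell=1$ for part 2. In the first half of the proof, constants may depend on $m$ when $\ell=1$.

*Sufficiency.* Suppose that $(T_\ell)$ holds. Any collection of pairs covering an index set $I$ has at most $\binom{|I|}2$ members. By Hall's marriage theorem, we can therefore assign each pair $e$ to a member $k(e)$ so that $k$ receives at most $\lfloor s_k/\ell\rfloor$ pairs. Let $l(e)$ be the other member, and let $N=\binom q2$.

Vectors supported on one grid point belong to $\mathcal S_{r+1}$. Hence $\mathcal O$ is non-empty and $a^\perp\le2$, so we may assume that $a=a(\Phi)$ is small. Choose $g_k\in\mathcal S_p$ with $\|g_k-\phi_k\|\le a$, and let $W$ be their span.

Given vectors $b=(b_e)$ and coefficients $z\in\mathbb R^N$, put $y_k=\sum_{e:k(e)=k}z_eb_e$. Define an $N\times N$ matrix $M_b$ by
$$(M_bz)_{\{j,k\}}=\langle y_j,g_k\rangle+\langle g_j,y_k\rangle .$$
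Its column $e$ is a linear function of $P_Wb_e$ alone.

For the choice $b_e=g_{l(e)}$, we have $M_b=I+O(a)$, so $\det M_b\ge\frac12$. By Lemma 2 and (3), each $g_{l(e)}$ is a combination of projections of unit vectors of $\mathcal S_\ell$, with absolute coefficients summing to at most $2A$. Expand the determinant column by column. It follows that some choice of unit vectors $b_e\in\mathcal S_\ell$ has
$$|\det M_b|\ge\tfrac12(2A)^{-N}.$$
The entries of this matrix are bounded, so $\|M_b^{-1}\|\le C$.

With these $b_e$, the functions $g_k+y_k$ are mutually orthogonal exactly when
$$z=-M_b^{-1}\big(\langle g_j,g_k\rangle+\langle y_j,y_k\rangle\big)_{j<k}.$$
The right-hand side has norm at most $C(a+|z|^2)$. For small $a$, it maps the ball of radius $2Ca$ into itself, and Brouwer's theorem gives a solution. Each $g_k+y_k$ belongs to $\mathcal S_{p+s_k}$ and is within $O(a)$ of $\phi_k$. Normalising gives $a^\perp\le Ca$.

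*Necessity.* Suppose that $(T_\ell)$ fails for the set $I$. Take the functions of Lemma 3 and a small $\eta>0$. Let $\omega\le\eta^2$ be the smaller root of $\eta^2=2\omega-|I|\omega^2$, and define
$$\phi_k=\psi_k+\eta\mathbf 1-\omega\sum_{j\in I}\psi_j\quad(k\in I),\qquad\phi_k=\psi_k\quad(k\notin I).$$
These functions are orthonormal. Since $\psi_k+\eta\mathbf 1\in\mathcal S_p$, we have $a(\Phi)\le\sqrt q\,\eta^2$.

Suppose that $(f_k)\in\mathcal O$ and $\max_k\|f_k-\phi_k\|\le\eta/8$. For $k\in I$, put $v_k=f_k-\psi_k$. For small $\eta$ we have $\|v_k-\eta\mathbf 1\|\le\eta/4$. Hence $\|v_k\|<\kappa$, and $\langle v_j,v_k\rangle\ge7\eta^2/16$ for $j,k\in I$.

Apply Lemma 3 to each $f_k$, $k\in I$, with $\ell-1$ in place of $\ell$. The total number of exceptions is less than $\binom{|I|}2$. So some pair $j\ne k$ in $I$ is exceptional in neither direction, and
$$0=\langle f_j,f_k\rangle=\langle v_j,v_k\rangle+\langle f_j,\psi_k\rangle+\langle\psi_j,f_k\rangle\ge\frac{7\eta^2}{16}-\frac{C\eta}{A_{\ell-1}(h)}.$$
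If $\ell=1$, this is impossible on every grid with $m\ge1/h_0$. If $\ell=r+1$, it is impossible when $h$ is a small multiple of $\eta^2$ and $m\ge1/h$. In both cases $a^\perp\ge\eta/8\ge c\,a^{1/2}$. Finally, $a>0$, because $a=0$ would imply $a^\perp=0$. ■

### A.3 Upper bounds for the estimators

Write $f\otimes g$ for the operator $u\mapsto\langle g,u\rangle f$, and use the Hilbert–Schmidt norm for operators. Set
$$K=\sum_k\lambda_k\phi_k\otimes\phi_k,\qquad D=V-K-(\sigma^2/m)I,\qquad\zeta^2=\|D\|^2+\operatorname{tr}(V)/n .$$
The operator $V$ differs from $n^{-1}\sum_i(x_i-\mu)\otimes(x_i-\mu)$ by at most $2\|\bar x-\mu\|^2$ in norm, and its trace is no larger. Since $\mathrm E\|x_i-\mu\|^4\le C$ uniformly in $m$,
$$\mathrm E\|D\|^2\le C/n,\qquad\mathrm E\operatorname{tr}V\le C,\qquad\mathrm E\zeta^2\le C/n. \tag{5}$$
Put $\lambda_j=0$ for $j>q$, $\gamma=\min_{k\le q}(\lambda_k-\lambda_{k+1})$ and $\bar\theta_k=\max_{j<k}\theta_j$, with $\bar\theta_1=0$.

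Write a unit vector as $f=\alpha\phi_k+u$, with $u\perp\phi_k$, changing its sign if necessary so that $\alpha\ge0$. Then $\|f-\phi_k\|\le\sqrt2\|u\|$, and
$$Q(f)-Q(\phi_k)=2\alpha\langle D\phi_k,u\rangle+\rho(f), \tag{6}$$
where
$$\rho(f)=\langle u,(K+D)u\rangle-\|u\|^2\langle\phi_k,(K+D)\phi_k\rangle .$$
If $f\in\mathcal C_k$ and $j<k$, then $|\langle u,\phi_j\rangle|=|\langle f,\phi_j-\hat\phi_j\rangle|\le\bar\theta_k$. Therefore, when $\|D\|\le\gamma/4$,
$$-C\|u\|^2\le\rho(f)\le-\tfrac\gamma2\|u\|^2+C\bar\theta_k^2\qquad(f\in\mathcal C_k). \tag{7}$$

In (2), compare $\hat\phi_k$ with the normalised point of $\mathcal C_k$ nearest to $\phi_k$. That vector has $\|u\|\le\operatorname{dist}(\phi_k,\mathcal C_k)$, so (6) and (7) give
$$\theta_k\le C\{\operatorname{dist}(\phi_k,\mathcal C_k)+\bar\theta_k+\zeta\}. \tag{8}$$
Because $\theta_k\le\sqrt2$, this bound also holds when $\|D\|>\gamma/4$, when the distance equals one, or when the procedure has stopped.

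Let $\hat W_k$ be the span of $\hat\phi_1,\dots,\hat\phi_{k-1}$. Suppose that Lemma 2 applies to it with constants $(\ell,A)$, where $A\ge1$ and $s_k\ge\ell(k-1)$. Choose $g\in\mathcal S_p$ within $a=a(\Phi)$ of $\phi_k$. Its projection on $\hat W_k$ has norm at most $a+\sqrt q\,\bar\theta_k$. Lemma 2 provides $y$ with $g-y\in\mathcal C_k$ and $\|y\|\le A(a+\sqrt q\,\bar\theta_k)$. Thus (8) becomes
$$\theta_k\le C\{A(a+\bar\theta_k)+\zeta\}. \tag{9}$$

**Proof of Theorem 2:** Part 2 follows by induction from (9), the first case of (3), and (5).

For part 1, let $\Pi_k(F)$ be the projection onto the first $k$ members of a system $F$. The joint criterion is $\sum_k\operatorname{tr}\{V\Pi_k(F)\}$. We use the curvature inequality of Vu and Lei (2013), in the two-sided form
$$\tfrac\gamma2\|\Pi_k(\Phi)-\Pi\|^2\le\operatorname{tr}[K\{\Pi_k(\Phi)-\Pi\}]\le\tfrac{\lambda_1}2\|\Pi_k(\Phi)-\Pi\|^2,$$
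valid for every orthogonal projection $\Pi$ of rank $k$.

To verify it, complete $\Phi$ to an orthonormal basis and put $\pi_j=\langle\phi_j,\Pi\phi_j\rangle$. The middle term is $\sum_{j\le k}\lambda_j(1-\pi_j)-\sum_{j>k}\lambda_j\pi_j$. Both $\sum_{j\le k}(1-\pi_j)$ and $\sum_{j>k}\pi_j$ equal $\frac12\|\Pi_k(\Phi)-\Pi\|^2$.

Let $\Omega(F)^2=\sum_k\|\Pi_k(F)-\Pi_k(\Phi)\|^2$. A system $F^*$ attaining $a^\perp$ has $\Omega(F^*)\le Ca^\perp$. Optimality of the joint estimator $\hat\Phi$ gives
$$\tfrac\gamma2\Omega(\hat\Phi)^2\le\tfrac{\lambda_1}2\Omega(F^*)^2+\sqrt q\,\|D\|\{\Omega(\hat\Phi)+\Omega(F^*)\}.$$
Hence $\Omega(\hat\Phi)\le C(a^\perp+\|D\|)$. Finally,
$$\theta_k\le\|\hat\phi_k\otimes\hat\phi_k-\phi_k\otimes\phi_k\|\le2\Omega(\hat\Phi),$$
and (5) applies. ■

**Proof of Proposition 1:** The truncated powers $(t-\tau)_+^{r-1}$ span $\mathbb R^m$. We can therefore add $d_k$ knots to those of $\phi_k$ so that the resulting linear spline space $U\subset\mathcal S_{p+s_k}$ is orthogonal to no non-zero combination of $\phi_1,\dots,\phi_{k-1}$.

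The map $y\mapsto(\langle y,\phi_j\rangle)_{j<k}$ is then surjective on $U$. When $\bar\theta_k$ is small, the corresponding map with $\hat\phi_j$ has a bounded right inverse. Since $\phi_k\in U$ and $|\langle\phi_k,\hat\phi_j\rangle|\le\bar\theta_k$, we obtain $\operatorname{dist}(\phi_k,\mathcal C_k)=O(\bar\theta_k)$. This bound is trivial when $\bar\theta_k$ is not small. Now use (8), induction and (5). ■

### A.4 The sequential estimator: matching bounds

**Proof of Theorem 4:** *Upper bound.* Here $a=0$, and (9) with (3) gives $\bar\theta_k\le C\zeta$. The case $\ell=0$ is trivial, and the case $\ell>r$ follows from the same two formulae.

Let $1\le\ell\le r$. Every unit vector of $\hat W_k$ is within $\sqrt q\,\bar\theta_k$ of a unit combination $g$ of $\phi_1,\dots,\phi_{k-1}$. This combination has $\|g\|_\infty^2\le q/h$, so Lemma 1 applies to it. If $A_\ell(h)\bar\theta_k$ is below a small constant, Lemma 2 consequently applies to $\hat W_k$ with $A=CA_\ell(h)$. Then (9) gives $\theta_k\le CA_\ell(h)\zeta$. Otherwise that inequality is trivial. The upper bound follows from (5) and $\theta_k\le\sqrt2$.

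*Lower bound.* Take $\phi_k=\chi$ and $\phi_j=\psi_j$ for $j\ne k$, from Lemma 3. For a large constant $L$, put
$$\delta_j=L^j/\sqrt n,\qquad\Delta=\sum_{j<k}\delta_j(\phi_j\otimes\phi_k+\phi_k\otimes\phi_j).$$
Consider the event
$$\mathcal E=\{\|D-\Delta\|\le B/\sqrt n,\ \operatorname{tr}V\le B\}.$$

We first show that $\mathcal E$ has probability bounded away from zero. Let $\mathrm P'$ be the law obtained by changing the covariance of $Z_{ij}$ and $Z_{ik}$ to $\delta_j$, for $j<k$. This is a valid Gaussian law for large $n$. Under it, (5) holds with $D-\Delta$ in place of $D$. So $\mathrm P'(\mathcal E)\ge\frac12$ for a constant $B$ that does not depend on $L$.

The Kullback–Leibler divergence of $\mathrm P'$ from $\mathrm P$ is at most $Cn\sum_j\delta_j^2\le CL^{2q}$. It is also at least $\mathrm P'(\mathcal E)\log\{1/\mathrm P(\mathcal E)\}-\log2$. For fixed $L$ and all large $n$, it follows that $\mathrm P(\mathcal E)$ is bounded below uniformly in $m$, $h$ and $n$.

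Next we show by induction that, on $\mathcal E$,
$$\theta_j\le12\delta_j/\gamma,\qquad|\langle\hat\phi_j,\phi_k\rangle|\ge c_1\delta_j/2\qquad(j<k), \tag{10}$$
for a constant $c_1>0$ independent of $L$. Here $o(1)$ denotes a scalar or vector that can be made arbitrarily small by taking first $L$ and then $n$ large. On $\mathcal E$, the induction hypothesis gives
$$\bar\theta_j=o(\delta_j),\qquad D\phi_j=\delta_j\{\phi_k+o(1)\},\qquad\operatorname{tr}(V)/n=o(\delta_j^2),\qquad\|D\|\le\gamma/4 .$$

For a fixed $\beta\in(0,1)$, the spline $\phi_j+\beta\delta_j\mathbf 1\in\mathcal S_p$ is orthogonal to $\phi_1,\dots,\phi_{j-1}$. Its projection on $\hat W_j$ is therefore $o(\delta_j)$. By Lemma 2 and (3), a correction of size $o(\delta_j)$ moves it into $\mathcal C_j$.

After normalisation we obtain a feasible $f$ with $\alpha=1+o(1)$ and $u=\delta_j\{\beta\mathbf 1+o(1)\}$. By (6) and (7), applied to the $j$th component,
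$$Q(f)-Q(\phi_j)\ge\delta_j^2\{2\beta\langle\chi,\mathbf 1\rangle-C\beta^2-o(1)\}\ge2c_1\delta_j^2,$$
provided that $\beta$ is a sufficiently small constant.

Write $\hat\phi_j=\hat\alpha\phi_j+\hat u$, with $\hat u\perp\phi_j$. Then (2), (6) and (7) imply
$$2c_1\delta_j^2\le2\delta_j|\langle\hat u,\phi_k\rangle|+o(\delta_j)\|\hat u\|-\tfrac\gamma2\|\hat u\|^2+o(\delta_j^2).$$
Absorbing the small terms, we obtain
$$c_1\delta_j^2+\tfrac\gamma4\|\hat u\|^2\le2\delta_j|\langle\hat u,\phi_k\rangle| .$$
This proves both parts of (10). We now fix $L$, and then $n_0$.

It remains to consider the $k$th component on $\mathcal E$, and we may assume that $\theta_k<\kappa$. Since $s_k<(\ell+1)(k-1)$, Lemma 3 provides some $j<k$ with
$$|\langle\phi_j,\hat\phi_k\rangle|\le C\theta_k/A_\ell(h).$$
For $\ell>r$, the same bound follows from the Cauchy–Schwarz inequality. Exact orthogonality gives
$$0=\langle\hat\phi_j,\hat\phi_k\rangle=\langle\hat\phi_j,\phi_k\rangle+\langle\hat\phi_j-\phi_j,\hat\phi_k-\phi_k\rangle+\langle\phi_j,\hat\phi_k\rangle .$$
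By (10),
$$c_1\delta_j/2\le C\delta_j\theta_k+C\theta_k/A_\ell(h).$$
Hence $\theta_k\ge c\min\{1,A_\ell(h)/\sqrt n\}$ on $\mathcal E$, which proves the lower bound. ■

**Proof of Theorem 3:** Statement 1 implies statement 2 by (9), the second case of (3), and (5). Statement 2 clearly implies statement 3.

If statement 1 fails, let $k$ be the first index with $s_k\le k-2$. Take $m\ge1/h_0$ and $h=1/m$, and repeat the lower bound argument for Theorem 4 with $\ell=0$. The assumption on the earlier $s_j$ was used there only to make a correction of size $o(\delta_j)$. On a fixed grid this is possible with $s_j\ge j-1$, by the second case of (3), although $L$ and $n_0$ now depend on $m$.

The system $\Phi$ does not depend on $n$, and we conclude that
$$\liminf_{n\to\infty}\mathrm P(\theta_k\ge c)>0 .$$
So statement 3 fails. ■
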